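\documentclass[a4paper,11pt]{article}
\usepackage{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\newcommand{\ve}[1]{\boldsymbol{#1}}
\newcommand{\Esp}[1]{\mathbb{E}\left[#1\right]}
\newcommand{\Rr}{\mathbb{R}}
\newcommand{\ca}{\mathcal{A}}
\newcommand{\cc}{\mathcal{C}}
\newcommand{\cd}{\mathcal{D}_{\ve{X}}}
\newcommand{\D}{\mathrm{d}}
\newcommand{\GLD}{\mathrm{GLD}}
\newcommand{\PC}{\mathrm{PC}}
\DeclareMathOperator{\dist}{dist}

\title{Consistency of generalized lambda models:\\ a short proof and a correction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Generalized lambda models emulate a stochastic simulator by a four-parameter distribution whose parameters are expanded in polynomials of the input. Zhu and Sudret stated that the maximum conditional likelihood estimator of the coefficients is strongly consistent. Their argument uses empirical process theory and an identifiability claim given without proof. In this paper, we give a short, self-contained proof based on one fractional moment of the likelihood ratio. It needs no law of large numbers and yields an exponential error bound. We also settle identifiability and find that the original statement overlooks one case: the shape parameters $(3,2)$ and $(2,3)$ give the same nonuniform distribution up to a shift. If the search space contains two coefficient vectors related in this way, no estimator is consistent at both, and we prove convergence to the pair. In every other case, we obtain the original conclusion under the original assumptions.
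\end{abstract}

\section{Introduction}
\label{sec:intro}

A stochastic simulator returns a random output even when its input is held fixed. Learning the output distribution by repeated runs at every input of interest is expensive, so the simulator is often replaced by a statistical surrogate. One such surrogate is the \emph{generalized lambda model} (GLaM) of Zhu and Sudret \cite{ZS2020,ZS2021}, which has recently been applied to reliability-based design \cite{MS2026}. It can be fitted by maximum conditional likelihood from a single run per input. The theoretical support for this procedure is \cite[Theorem~1]{ZS2021}, which asserts that the estimated coefficients converge almost surely to the true ones.

Two classes of methods are relevant to such a result. The first is the \emph{empirical process approach} \cite{vdG2000}. It is followed in \cite{ZS2021}, which contains the only earlier proof for GLaMs that we know of. There, the implicit function theorem gives continuity of the density, and a series of logarithmic integrals gives an integrable envelope. A uniform weak law of large numbers follows, and is strengthened by a theorem of Talagrand \cite{Talagrand1987}. Two further inequalities give convergence in Hellinger distance. This is transferred to the coefficients through continuity of that distance and an identifiability claim, whose proof is omitted.

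The second is the \emph{covering approach} of Wald \cite{Wald1949}, which excludes wrong parameters one small ball at a time. Redner \cite{Redner1981} adapted it to nonidentifiable models, and Chen \cite[Section~2.1]{Chen2017} gives a streamlined version. That version takes continuity, integrability, and identifiability as hypotheses, treats the positive and negative parts of the log-likelihood ratio separately, and applies the strong law of large numbers. Replacing the logarithm by a power is also a classical idea. It goes back to Chernoff \cite{Chernoff1952} and underlies the exponential bounds for estimators of Bahadur \cite{Bahadur1967} and of Ibragimov and Has'minskii \cite[Chapter~I]{IH1981}.

In this paper, we combine Wald's covering with a small power of the likelihood ratio. Neither device is new. The simplification is that, for a suitable power, the integrability condition of a GLaM reduces to $\int_0^1u^{-1/2}\,\D u<\infty$, while continuity follows from monotonicity of the quantile function. Dominated convergence, Markov's inequality, and the Borel--Cantelli lemma then suffice. We also supply the missing identifiability argument. It shows that \emph{the theorem as printed in \cite{ZS2021} is false in one exceptional case}, which we determine exactly.

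Sections~\ref{sec:GLD} and~\ref{sec:PCE} set up the distributions and the expansions. Section~\ref{sec:GLaM} states the theorem, Section~\ref{sec:example} shows that its exception cannot be removed, and Section~\ref{sec:conclusions} concludes. The complete proof is in Appendix~\ref{sec:proof}.

\section{Generalized lambda distributions}
\label{sec:GLD}

\subsection{Formulation}

Let $\ve{\lambda}\in\Rr^4$ with $\lambda_2>0$. The generalized lambda distribution $\GLD(\ve{\lambda})$ of Freimer, Kollia, Mudholkar, and Lin \cite{Freimer1988} has the quantile function
\begin{equation}\label{eq:Q}
Q(u;\ve{\lambda})=\lambda_1+\frac{1}{\lambda_2}\left(\frac{u^{\lambda_3}-1}{\lambda_3}-\frac{(1-u)^{\lambda_4}-1}{\lambda_4}\right),\qquad 0<u<1.
\end{equation}
We read $(u^{\lambda}-1)/\lambda$ as $\int_1^u s^{\lambda-1}\,\D s$, which includes $\lambda=0$. Thus both $Q$ and its derivative in $u$,
\begin{equation}\label{eq:Qprime}
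Q'(u;\ve{\lambda})=\frac{u^{\lambda_3-1}+(1-u)^{\lambda_4-1}}{\lambda_2}>0,
\end{equation}
are jointly continuous in $(u,\ve{\lambda})$.

\subsection{Properties}

The function $Q(\cdot\,;\ve{\lambda})$ maps $(0,1)$ increasingly onto $(B_l,B_u)$, where
\begin{equation}\label{eq:support}
B_l=\begin{cases}\lambda_1-\frac{1}{\lambda_2\lambda_3},&\lambda_3>0,\\-\infty,&\lambda_3\le0,\end{cases}
\qquad
B_u=\begin{cases}\lambda_1+\frac{1}{\lambda_2\lambda_4},&\lambda_4>0,\\+\infty,&\lambda_4\le0.\end{cases}
\end{equation}
The density is $f(y;\ve{\lambda})=1/Q'(u;\ve{\lambda})$ at $y=Q(u;\ve{\lambda})$. It vanishes outside $[B_l,B_u]$, and at a finite endpoint it is defined as the limit from inside.

Different parameters can give the same distribution. As noted in \cite{ZS2021}, the shapes $(\lambda_3,\lambda_4)=(1,1)$ and $(2,2)$ both give uniform distributions. There is a second coincidence, which we have not seen recorded. Expanding \eqref{eq:Q} gives
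\begin{equation}\label{eq:twin}
Q(u;\lambda_1,\lambda_2,3,2)
=\lambda_1+\frac{1}{\lambda_2}\left(\frac{u^3}{3}-\frac{u^2}{2}+u-\frac13\right)
=Q\Bigl(u;\lambda_1+\frac{1}{6\lambda_2},\lambda_2,2,3\Bigr).
\end{equation}
This function is not affine in $u$, so the distribution is not uniform.

\section{Polynomial chaos expansions}
\label{sec:PCE}

Let the input $\ve{X}$ be a random vector in $\Rr^M$ with law $P_{\ve{X}}$ and support $\cd$. A truncated polynomial chaos expansion is a finite linear combination of polynomials $\psi_{\ve{\alpha}}$, $\ve{\alpha}\in\mathbb{N}^M$, that are orthonormal with respect to $P_{\ve{X}}$. We use only that these polynomials are linearly independent, together with the following standard fact (see, e.g., \cite{Mityagin2020}):
\begin{enumerate}[label=(Z)]
\item A real-analytic function on $\Rr^M$ that vanishes on a set of positive Lebesgue measure vanishes identically.
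\end{enumerate}

\section{Generalized lambda models}
\label{sec:GLaM}

\subsection{Formulation}

Fix finite sets $\ca_1,\dots,\ca_4\subset\mathbb{N}^M$. A coefficient vector $\ve{c}=(c_{l,\ve{\alpha}})$ defines
\begin{align}
\lambda_l^{\PC}(\ve{x};\ve{c})&=\sum_{\ve{\alpha}\in\ca_l}c_{l,\ve{\alpha}}\psi_{\ve{\alpha}}(\ve{x}),\qquad l=1,3,4,\\
\lambda_2^{\PC}(\ve{x};\ve{c})&=\exp\Bigl(\sum_{\ve{\alpha}\in\ca_2}c_{2,\ve{\alpha}}\psi_{\ve{\alpha}}(\ve{x})\Bigr).
\end{align}
In the corresponding GLaM, $\ve{X}\sim P_{\ve{X}}$, and the response $Y$ given $\ve{X}=\ve{x}$ follows $\GLD(\ve{\lambda}^{\PC}(\ve{x};\ve{c}))$. We write $P_{\ve{c}}$ for the joint law of $(\ve{X},Y)$.

We call two coefficient vectors \emph{twins} if, for some polynomial $p$ and some constant $\kappa>0$, their parameter functions are
\begin{equation}\label{eq:deftwin}
\bigl(p(\ve{x}),\,\kappa,\,3,\,2\bigr)\qquad\text{and}\qquad\Bigl(p(\ve{x})+\frac{1}{6\kappa},\,\kappa,\,2,\,3\Bigr).
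\end{equation}
Twins have the same law by \eqref{eq:twin}. By linear independence, a vector has at most one twin.

\subsection{Estimation of the model parameters}

Given observations $(\ve{X}^{(i)},Y^{(i)})$ and a search space $\cc$, the estimator of \cite{ZS2021} maximizes
\begin{equation}
\mathsf{L}_N(\ve{c})=\sum_{i=1}^N\log f\bigl(Y^{(i)};\ve{\lambda}^{\PC}(\ve{X}^{(i)};\ve{c})\bigr)
\end{equation}
over $\ve{c}\in\cc$. If the true vector $\ve{c}_0$ lies in $\cc$, every maximizer $\hat{\ve{c}}_N$ satisfies
\begin{equation}\label{eq:basic}
\mathsf{L}_N(\hat{\ve{c}}_N)\ge\mathsf{L}_N(\ve{c}_0),
\end{equation}
and this is all that we use. Let $\cc_0=\{\ve{c}\in\cc:P_{\ve{c}}=P_{\ve{c}_0}\}$.

\begin{theorem}\label{thm:main}
Let $(\ve{X}^{(i)},Y^{(i)})$, $i\ge1$, be independent with law $P_{\ve{c}_0}$, and let $\hat{\ve{c}}_N\in\cc$ be estimators satisfying \eqref{eq:basic}. Consider the following conditions:
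\begin{enumerate}[label=(\roman*)]
\item $P_{\ve{X}}$ has a Lebesgue density on $\Rr^M$.
\item Its support $\cd$ is compact.
\item $\cc$ is a compact set containing $\ve{c}_0$.
\item $\GLD(\ve{\lambda}^{\PC}(\ve{x};\ve{c}_0))$ is nonuniform for all $\ve{x}$ in a set of positive $P_{\ve{X}}$-probability.
\end{enumerate}
Under (i)--(iii), for every $\varepsilon>0$ there are $J<\infty$ and $\rho\in(0,1)$ such that
\begin{equation}\label{eq:exp}
\mathbb{P}\bigl(\dist(\hat{\ve{c}}_N,\cc_0)\ge\varepsilon\bigr)\le J\rho^N\qquad\text{for all }N\ge1,
\end{equation}
and $\dist(\hat{\ve{c}}_N,\cc_0)\to0$ almost surely. Under (i)--(iv), we have $\cc_0=\{\ve{c}_0\}$ and hence
\begin{equation}\label{eq:consistent}
\hat{\ve{c}}_N\xrightarrow{\text{a.s.}}\ve{c}_0,
\end{equation}
unless $\cc$ contains a twin $\ve{c}_0^*$ of $\ve{c}_0$, in which case $\cc_0=\{\ve{c}_0,\ve{c}_0^*\}$.
\end{theorem}

Conditions (i)--(iv) are those of \cite[Theorem~1]{ZS2021}, where \eqref{eq:consistent} is asserted without the exception. The exception is narrow, since it requires the true scale to be constant and the true shape to be identically $(3,2)$ or $(2,3)$. Heavy tails and supports that move with $\ve{c}$ are allowed, and $\ve{c}_0$ may lie on the boundary of $\cc$.

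\begin{remark}
The events used in the proof do not depend on the choice of $\hat{\ve{c}}_N$. The almost sure convergence therefore holds simultaneously for all sequences satisfying \eqref{eq:basic}, whether or not they are measurable and whether or not the likelihood attains its supremum.
\end{remark}

\section{An example}
\label{sec:example}

Let $M=1$, let $X$ be uniform on $[0,1]$, and keep only the constant polynomial $\psi_0=1$ in each expansion. Then $\ve{c}=(\lambda_1,\log\lambda_2,\lambda_3,\lambda_4)$. Take $\cc=\{\ve{c}_0,\ve{c}_0^*\}$ with
\[
\ve{c}_0=(0,0,3,2),\qquad \ve{c}_0^*=\bigl(\tfrac16,0,2,3\bigr).
\]
By \eqref{eq:twin}, both vectors maximize the likelihood for every sample. Conditions (i)--(iv) hold with either one as the true vector, and the data have the same law in both cases. The statement in \cite{ZS2021} would thus make one sequence of estimators converge almost surely to two different limits.

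The same reasoning applies to any estimator and to any compact $\cc$ containing a pair of twins. Hence, under (i) and (ii), the original statement holds for all $\ve{c}_0$ satisfying (iii) and (iv) if and only if $\cc$ contains no such pair.

\section{Conclusions}
\label{sec:conclusions}

Strong consistency for GLaMs follows from a two-sided bound on $Q'$, monotonicity of $Q$, and a finite covering. Identifiability reduces to the inspection of nine polynomials, which reveals one nonuniform exception to the original theorem. The constants in \eqref{eq:exp} come from a compactness argument and are not explicit. Their dependence on $\varepsilon$, which would give a rate of convergence for the coefficients, is not studied here.

\appendix
\section{Appendix}
\subsection{Consistency of the maximum likelihood estimator}
\label{sec:proof}

We assume (i)--(iii) and write
\[
q_{\ve{c}}(\ve{x},y)=f\bigl(y;\ve{\lambda}^{\PC}(\ve{x};\ve{c})\bigr),\qquad q_0=q_{\ve{c}_0},\qquad S=\cc\times\cd\times\Rr.
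\]
Inside an expectation, functions of $(\ve{x},y)$ are evaluated at $(\ve{X},Y)\sim P_{\ve{c}_0}$. In particular, $q_0>0$ almost surely. In the first lemma, the bound on the density, the substitution $y=Q(u)$, and the case distinction by position in the support also occur in \cite{ZS2021}. No result of that paper is used.

\begin{lemma}\label{lem:regular}
The conditional densities have the following properties.
\begin{enumerate}[label=(\alph*)]
\item Boundedness: there are $K<\infty$ and $t\in(0,1)$ such that $q_{\ve{c}}(\ve{x},y)\le K$ on $S$ and $\Esp{q_0^{-t}}<\infty$.
\item Continuity: for each $\ve{c}\in\cc$, the map $(\ve{c}',\ve{x},y)\mapsto q_{\ve{c}'}(\ve{x},y)$ is almost surely continuous at $(\ve{c},\ve{X},Y)$.
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{(a)} By compactness, there is $m\ge1$ such that all values of $\ve{\lambda}^{\PC}$ on $\cd\times\cc$ satisfy $1/m\le\lambda_2\le m$ and $|\lambda_3-1|,|\lambda_4-1|\le m$. Since $\max\{u,1-u\}\ge1/2$, \eqref{eq:Qprime} gives
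\[
\frac{1}{m2^m}\le Q'(u;\ve{\lambda})\le m\bigl(u^{-m}+(1-u)^{-m}\bigr).
\]
So $K=m2^m$ bounds the densities. Take $t=1/(2m)$, and represent $Y$ as $Q(U;\ve{\lambda}^{\PC}(\ve{X};\ve{c}_0))$, with $U$ uniform on $(0,1)$ and independent of $\ve{X}$. As $s\mapsto s^t$ is subadditive,
\[
\Esp{q_0^{-t}}=\Esp{Q'\bigl(U;\ve{\lambda}^{\PC}(\ve{X};\ve{c}_0)\bigr)^t}
\le m^t\int_0^1\bigl(u^{-1/2}+(1-u)^{-1/2}\bigr)\,\D u=4m^t.
\]

\emph{(b)} Given $\ve{X}$, the response $Y$ has a density, so it almost surely avoids the endpoints \eqref{eq:support} associated with $\ve{\lambda}^{\PC}(\ve{X};\ve{c})$. Since $\ve{\lambda}^{\PC}$ is continuous, it suffices to show that $f$ is continuous at every $(y,\ve{\lambda})$ with $y\ne B_l,B_u$. Let $(y_n,\ve{\lambda}^{(n)})\to(y,\ve{\lambda})$.

If $y=Q(u;\ve{\lambda})$ and $0<u_-<u<u_+<1$, then $Q(u_-;\ve{\lambda}^{(n)})<y_n<Q(u_+;\ve{\lambda}^{(n)})$ for large $n$. Hence $y_n=Q(u_n;\ve{\lambda}^{(n)})$ with $u_n\to u$, and $f(y_n;\ve{\lambda}^{(n)})=1/Q'(u_n;\ve{\lambda}^{(n)})\to f(y;\ve{\lambda})$. If $y<B_l$, then $\lambda_3>0$ and $B_l$ is continuous at $\ve{\lambda}$, so $f$ vanishes near $(y,\ve{\lambda})$. The case $y>B_u$ is symmetric.
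\end{proof}

The second lemma replaces the identifiability claim of \cite{ZS2021}.

\begin{lemma}\label{lem:ident}
If two distinct parameter vectors give the same nonuniform GLD, then they have the form $(\lambda_1,\lambda_2,3,2)$ and $(\lambda_1+\frac{1}{6\lambda_2},\lambda_2,2,3)$, in some order.
\end{lemma}

\begin{proof}
Call the vectors $\ve{\lambda}$ and $\tilde{\ve{\lambda}}$. Put $(a,b)=(\lambda_3-1,\lambda_4-1)$, define $(\tilde a,\tilde b)$ likewise, and let $k=\lambda_2/\tilde\lambda_2$. Equating the derivatives \eqref{eq:Qprime} gives
\begin{equation}\label{eq:g}
g(u):=u^a-ku^{\tilde a}=k(1-u)^{\tilde b}-(1-u)^b,\qquad 0<u<1.
\end{equation}
Equal shapes would force $k=1$ and then $\lambda_1=\tilde\lambda_1$. Hence $(a,b)\ne(\tilde a,\tilde b)$, and so $g\not\equiv0$.

As $u\to0$, the first expression for $g$ is asymptotic to a nonzero multiple of $u^{\min\{a,\tilde a\}}$. The second equals $(k-1)+(b-k\tilde b)u+O(u^2)$, and these two coefficients cannot both vanish because $g\not\equiv0$. Therefore $\min\{a,\tilde a\}\in\{0,1\}$. Exchanging $u$ and $1-u$ gives $\min\{b,\tilde b\}\in\{0,1\}$.

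Differentiating \eqref{eq:g} twice thus removes the terms with the smaller exponents. With $A=\max\{a,\tilde a\}$ and $B=\max\{b,\tilde b\}$, we obtain
\[
A(A-1)\,u^{A-2}=\gamma\,B(B-1)\,(1-u)^{B-2}
\]
for a constant $\gamma\ne0$. If both sides vanish, then $A,B\in\{0,1\}$. Otherwise, the limits $u\to0$ and $u\to1$ force $A=B=2$. All four exponents therefore lie in $\{0,1,2\}$, which leaves nine possibilities for $\lambda_2Q'$:
\[
\begin{array}{c|ccc}
 & \lambda_4=1 & \lambda_4=2 & \lambda_4=3\\ \hline
\lambda_3=1 & 2 & 2-u & 2-2u+u^2\\
\lambda_3=2 & 1+u & 1 & 1-u+u^2\\
\lambda_3=3 & 1+u^2 & 1-u+u^2 & 1-2u+2u^2
\end{array}
\]
Only two pairs of entries are proportional. The two constants give uniform distributions, which are excluded. The shapes are therefore $(3,2)$ and $(2,3)$ with $k=1$, and \eqref{eq:twin} determines the shift in location.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
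\emph{One ball.} Fix $\ve{c}\in\cc\setminus\cc_0$ and let $R_{\ve{c}}=q_{\ve{c}}/q_0$. Then $\Esp{R_{\ve{c}}}=P_{\ve{c}}(q_0>0)\le1$. Moreover, $R_{\ve{c}}$ is not almost surely $1$. Otherwise $P_{\ve{c}}$ would agree with $P_{\ve{c}_0}$ on $\{q_0>0\}$, and hence everywhere, since both have mass one. For $r\ge0$ we have $r^t\le1+t(r-1)$, with equality only at $r=1$. It follows that $\Esp{R_{\ve{c}}^t}<1$.

For $\delta>0$, define
\[
R_{\ve{c},\delta}(\ve{x},y)=\frac{\sup q_{\ve{c}'}(\ve{x}',y')}{q_0(\ve{x},y)},
\]
where the supremum is over all $(\ve{c}',\ve{x}',y')\in S$ at distance less than $\delta$ from $(\ve{c},\ve{x},y)$. Since this ball is open, the numerator is lower semicontinuous in $(\ve{x},y)$ and hence measurable. By Lemma~\ref{lem:regular}, $R_{\ve{c},\delta}^t$ is dominated by the integrable function $K^tq_0^{-t}$ and tends almost surely to $R_{\ve{c}}^t$ as $\delta\downarrow0$. By dominated convergence, we can choose $\delta=\delta(\ve{c})$ such that
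\begin{equation}\label{eq:ball}
\Esp{R_{\ve{c},\delta}^t}<1.
\end{equation}

\emph{Finitely many balls.} The set $\{\ve{c}\in\cc:\dist(\ve{c},\cc_0)\ge\varepsilon\}$ is compact. Cover it by $J$ open balls whose centers $\ve{c}^{(j)}$ and radii $\delta_j$ satisfy \eqref{eq:ball}, and let $\rho\in(0,1)$ bound the $J$ expectations. If $\hat{\ve{c}}_N$ lies in the $j$th ball, then \eqref{eq:basic} gives
\[
\prod_{i=1}^N R_{\ve{c}^{(j)},\delta_j}^t\bigl(\ve{X}^{(i)},Y^{(i)}\bigr)\ge\exp\bigl(t\,[\mathsf{L}_N(\hat{\ve{c}}_N)-\mathsf{L}_N(\ve{c}_0)]\bigr)\ge1.
\]
By independence, the product has mean at most $\rho^N$. By Markov's inequality, it is at least $1$ with probability at most $\rho^N$. Summing over $j$ proves \eqref{eq:exp}. The Borel--Cantelli lemma, applied for $\varepsilon=1,\frac12,\frac13,\dots$, gives $\dist(\hat{\ve{c}}_N,\cc_0)\to0$ almost surely.

\emph{The set $\cc_0$.} Assume (iv), and let $\ve{c}\in\cc_0$ with $\ve{c}\ne\ve{c}_0$. For $P_{\ve{X}}$-almost every $\ve{x}$, the vectors $\ve{\lambda}^{\PC}(\ve{x};\ve{c})$ and $\ve{\lambda}^{\PC}(\ve{x};\ve{c}_0)$ give the same distribution, and they are distinct by (i) and (Z). By (iv) and Lemma~\ref{lem:ident}, they have the form stated in that lemma, in one fixed order, on a set of positive Lebesgue measure. By (Z), they have this form on all of $\Rr^M$.

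Write their common second component as $e^{h}$, with $h$ a polynomial. Then $w=e^{-h}$ is six times the difference of their first components, so $w$ is a nonzero polynomial. Comparing degrees in $\partial_jw=-w\,\partial_jh$ shows that $\partial_jh=0$ for every $j$. Thus $e^h$ is constant, and $\ve{c}$ is the twin of $\ve{c}_0$. Conversely, a twin of $\ve{c}_0$ that lies in $\cc$ belongs to $\cc_0$ by \eqref{eq:twin}.
\end{proof}

\end{document}
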